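\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ring}{\mathcal T}
\newcommand{\Rec}{\mathcal R}
\newcommand{\bu}{\mathsf b}

\begin{document}

\title[The spectrum and orthogonal ring decompositions]
{On the entropy of the spectrum of tensors and the stability of orthogonal ring decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The singular values of the flattenings of a tensor are easy to compute, but they usually say little about its structure. We consider the total entropy of the spectra of cyclically adjacent pairs of modes, minus the total entropy of the spectra of single modes. This defect is nonnegative. It vanishes on orthogonal direct sums of weighted iterated matrix multiplication tensors, a class which contains the orthogonally decomposable tensors. We prove that every unit tensor of order $D\ge4$ with defect $\delta$ is within distance $C2^D\delta^c$ of this class, where $C$ and $c$ are absolute constants. Nothing is assumed about the dimensions, the ranks, the spectral gaps or the conditioning. For order three, this shows that the structure theorem of Zou, Siva, Soejima, Mong and Zaletel for states with zero Markov gap is stable, uniformly in the dimensions.
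\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
A matrix is determined by its singular values, up to unitary changes of basis. The singular values of the flattenings of a tensor \cite{DDV} carry much less information. Chr\'etien and Wei \cite{CW} studied convex functions of these singular values, following Lewis \cite{Lewis}. Two structured families play a role in their work. One consists of the orthogonally decomposable (\emph{odeco}) tensors, whose flattenings all have the same spectrum. The other consists of the blockwise decomposable tensors, which describe equality in the tensor von Neumann inequality \cite{CWvN}. They also point out that it is difficult to say which spectra can occur. This suggests an inverse problem. When does the spectrum force a tensor to have an orthogonal block decomposition, and is the conclusion stable in high dimension?

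We give an answer at one of the boundaries of the set of spectra. Let $X$ be a unit tensor whose $D\ge4$ modes are arranged on a cycle. Let $H_S$ be the entropy of the squared singular values of the flattening along a set $S$ of modes. Strong subadditivity gives
\begin{equation}\label{defect}
\delta(X):=\sum_{d=1}^D\big(H_{d,d+1}-H_d\big)\ \ge\ 0 .
\end{equation}
Equality holds for orthogonal direct sums of blocks of the form $\tr(A_1\Lambda_1\cdots A_D\Lambda_D)$, regarded as multilinear forms in the matrices $A_d$, with fixed diagonal weights $\Lambda_d$. We call these tensors \emph{ring decomposable}. Blocks made of $1\times1$ matrices give the odeco tensors. Our main result, Theorem \ref{main}, states that every $X$ is within $C2^D\delta(X)^c$ of a ring decomposable tensor of the same format. Thus $2D$ singular value decompositions can certify that a tensor is close to a sum of matrix multiplications, without the bases, the blocks or their sizes being known.

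The exact theory is due to earlier authors. Odeco tensors are described by polynomial equations in \cite{BDHR}. Equality in strong subadditivity is described by Hayden, Jozsa, Petz and Winter \cite{HJPW}; see \cite{HZ} for pairs of such equalities. Using \cite{HJPW}, Zou et al.\ \cite{Zou} introduced ring decomposable tensors under the name of sums of polygon states. They proved that, in order three, these are the zeros of an entropic quantity now called the Markov gap \cite{DF,HPS}. The case $\delta=0$ of our theorem is essentially theirs.

Stability is a different matter. Near equality in one instance of strong subadditivity yields a recovery channel \cite{FR}. It does not make the state close to an equality case \cite{ILW,CSW}, and bounds on that distance must depend on the dimension \cite{SBD}. Perturbation bounds such as \cite{AY} assume that a nearby decomposition exists. The closest dimension-free result that we know is Kitaev's theorem on almost idempotent channels \cite{Kitaev}. It requires an error which is small on \emph{every} input, whereas \eqref{defect} only controls an average over $X$. We are not aware of an earlier dimension-free stability result for \eqref{defect} or for the Markov gap, even a qualitative one.

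The proof looks for pairs of projections on two adjacent modes which act on $X$ in almost the same way, and splits them until the two modes become uncorrelated. The number of splittings grows with the dimension, so the error has to be reduced after each of them. This general strategy appears in \cite{Kitaev} and \cite{JNVWY}, although we use no theorem from these papers. Two further ingredients are needed here. The first removes the nearly degenerate weights on a bond, which obstruct error reduction. The second is a greedy covering which prevents the successive splittings from drifting into the part of $X$ where the hypothesis fails.

The paper is organized as follows. Section \ref{basics} defines the class and states the theorem. Section \ref{further} turns the entropy hypothesis into operator identities. Section \ref{common} proves the error reduction and splitting lemmas, and Section \ref{finest} carries out the covering. Section \ref{stability} assembles the decomposition and treats order three.

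\subsection{Notations}
\subsubsection{Tensors}
Tensors belong to $V_1\otimes\cdots\otimes V_D$ with $V_d=\mathbb C^{n_d}$, and modes are numbered modulo $D$. We write $\|\cdot\|$ for the Frobenius norm of a tensor and for the operator norm of a matrix. The Frobenius and nuclear norms of a matrix are $\|\cdot\|_F$ and $\|\cdot\|_1$. If $x$ is an operator on some of the modes, $xX$ is the corresponding mode product.

For a set $S$ of modes, $X_{(S)}$ is the flattening with rows indexed by $S$, and $\sigma^{(S)}(X)$ is its vector of singular values. The \emph{Gram matrix} $\rho_S=\rho_S(X)=X_{(S)}X_{(S)}^*$ is the partial trace of $XX^*$ over the other modes. Its support projection is $\mathsf s_S$. Negative powers are taken on the support, and $\rho_S^{it}$ is extended by the identity on the kernel. For a unit tensor, $H_S=-\tr\rho_S\log\rho_S$, so that $H_S=H_{S^c}$.

A \emph{channel} is a completely positive trace-preserving map $\Theta$. Its adjoint is unital and satisfies Kadison's inequality $\Theta^*(f)^2\le\Theta^*(f^2)$ for Hermitian $f$. An \emph{instrument} is a finite family of operators with $\sum k_\omega^*k_\omega=1$. Two commuting normal operators have a joint spectral measure in the vector $X$, so scalar inequalities may be applied to them.

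\subsubsection{Error terms}
The letters $C$ and $c\in(0,1]$ denote positive absolute constants which may change at each occurrence, and $\eps^\star$ denotes a quantity bounded by $C\eps^c$. By concavity, such bounds pass to averages. The sign $\approx$ means that the difference is $\eps^\star$, in modulus for numbers, in Frobenius norm for tensors, and in nuclear norm for Gram matrices. For families, we take the $\ell_2$ sum for tensors and the $\ell_1$ sum for Gram matrices and probabilities. Close families of tensors, of bounded total norm, have close families of Gram matrices. We always assume that $\eps>0$ is below a suitable absolute constant, since otherwise the conclusions are trivial.

\section{Basics on tensors}\label{basics}

\subsection{Ring decomposable tensors}
\begin{defi}
A tensor $Z$ of order $D\ge3$ is \emph{ring decomposable} if
\begin{equation}\label{ring}
Z=\sum_{b}\ \sum_{j_1,\dots,j_D}s^{(1)}_{b,j_1}\cdots s^{(D)}_{b,j_D}\
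u^{(1)}_{b,j_D,j_1}\otimes u^{(2)}_{b,j_1,j_2}\otimes\cdots\otimes u^{(D)}_{b,j_{D-1},j_D},
\end{equation}
where $1\le j_d\le r_{b,d}$, the weights $s^{(d)}_{b,j}$ are nonnegative, and for each $d$ the whole family $(u^{(d)}_{b,j,j'})_{b,j,j'}$ is orthonormal in $V_d$. We call $j_d$ the index of the $d$-th \emph{bond}. The set of these tensors in the given format is denoted by $\Ring$.
\end{defi}

By the matrix SVD, an equivalent condition is that each $V_d$ contains an orthogonal sum $\bigoplus_bL_d^b\otimes R_d^b$ and that
\[
Z=\sum_b\varphi_1^b\otimes\cdots\otimes\varphi_D^b,\qquad \varphi_d^b\in R_d^b\otimes L_{d+1}^b .
\]
The set $\Ring$ is closed, since only finitely many systems of bond sizes fit in a given format. It will be convenient to pad tensors with zeros, and the next lemma shows that this does no harm.

\begin{lemm}\label{pad}
Suppose that a unit tensor $X$ is, after zero padding, within $\eps\le1$ of a ring decomposable tensor $Z$. Then $\dist(X,\Ring)\le CD^{3/2}\eps^{1/3}$ in the original format.
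\end{lemm}
\begin{proof}
Sort the weights of each bond in decreasing order. The singular values of $Z_{(d)}$ are indexed by the triples $(b,j,j')$ and are nonincreasing in $j$ and $j'$. List them in decreasing order, with smaller $j+j'$ first in case of a tie, and call \emph{bad} those after the first $n_d$. By the Eckart--Young theorem, their squares sum to at most $\eps^2$.

Put $\kappa=\eps^{2/3}$. Delete each block in which, for some $d$, the bad triples carry more than a fraction $\kappa^2$ of the squared norm. This removes a squared norm of at most $D\kappa$. In a remaining block, regard the $j_d$ as independent random variables with laws proportional to $(s^{(d)}_{b,j})^2$. Truncate the $d$-th bond at the least $r_d$ with $\mathbb P(j_d>r_d)\le\kappa$. Then $\mathbb P(j_{d-1}\ge r_{d-1},\,j_d\ge r_d)>\kappa^2$, so $(b,r_{d-1},r_d)$ is not bad. Hence no retained triple is bad. We obtain a ring decomposable $Z'$ with $\|X-Z'\|\le C\sqrt{D\kappa}$, whose $d$-th mode uses a subspace $V_d'$ of dimension at most $n_d$.

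Let $q$ be the projection onto $V_d$ and let $\rho=\rho_d(Z')$. By the polar decomposition, some isometry $W_d:V_d'\to V_d$ has $\re\tr(\rho W_d)=\|q\rho\|_1\ge\tr q\rho$. Thus $\|(W_d-1)Z'\|^2\le2\|(1-q)Z'\|^2\le2\|X-Z'\|^2$. Apply these isometries to the $D$ modes in turn.
\end{proof}

\subsection{Entropy of the spectrum}
For disjoint sets of modes, put $I(S:T|U)=H_{SU}+H_{TU}-H_U-H_{STU}$. Strong subadditivity \cite{LR} states that $I(S:T|U)\ge0$. Let $F_d$ be the set of modes other than $d-1,d,d+1$. Then
\begin{equation}\label{local}
\delta_d:=H_{d-1,d}+H_{d,d+1}-H_{d-1}-H_{d+1}=I(d:F_d\,|\,d-1)=I(d:F_d\,|\,d+1).
\end{equation}
Since $\sum_d\delta_d=2\delta$, this proves \eqref{defect}.

For a unit tensor of the form \eqref{ring}, let $h$ be the entropy of the block label. Let $h_d$ be the conditional entropy of $j_d$ given the label. Then $H_d=h+h_{d-1}+h_d$ and $H_{d,d+1}=h+h_{d-1}+h_{d+1}$, so $\delta=0$. Our main result is a stable converse.

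\begin{theo}\label{main}
There are absolute constants $C,c>0$ such that, for every $D\ge4$, all dimensions $n_1,\dots,n_D$ and every unit tensor $X$,
\[
\dist(X,\Ring)\le C\,2^D\,\delta(X)^c .
\]
\end{theo}

\subsection{Results from the literature}\label{tools}
\begin{enumerate}
\item[(A)] \emph{Uhlmann's theorem}; see \cite{Watrous}. For positive semidefinite $\rho,\tau$, let $\bu(\rho,\tau)$ be the least distance between two tensors having these Gram matrices. This is a metric which does not increase under channels, and
\[
\bu(\rho,\tau)^2\le\|\rho^{1/2}-\tau^{1/2}\|_F^2\le\|\rho-\tau\|_1 .
\]
Given two such tensors, the least distance is attained by applying an isometry to the other modes of the first. If necessary, the other modes of the second are padded to be at least as large.
\item[(B)] \emph{Recovery} \cite{FR}. There is a channel $\Rec$ from $U$ to $TU$ with $\bu(\Rec\rho_{SU},\rho_{STU})^2\le I(S:T|U)$.
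\item[(C)] \emph{Operator weak monotonicity} \cite{LKH}. For a positive definite $\rho_{123}$ of trace one and its partial traces, $\rho_1^{-1}\otimes\rho_{23}\le\rho_{12}^{-1}\otimes\rho_3$.
\item[(D)] \emph{The noncommutative Grothendieck inequality} \cite{Haagerup}. Let $u$ be a bilinear form on two matrix algebras, with norm $\|u\|$ relative to the operator norms. Then $|\sum_su(x_s,y_s)|\le2\|u\|\,\|x\|_{rc}\|y\|_{rc}$, where $\|x\|_{rc}^2=\max(\|\sum x_s^*x_s\|,\|\sum x_sx_s^*\|)$.
\item[(E)] \emph{Correlated sampling} \cite{Holenstein}. Given finitely many probability vectors $Q_\nu$ on a finite set, there are coupled random variables $\phi(\nu)$ with laws $Q_\nu$ such that $\mathbb P(\phi(\nu)\ne\phi(\omega))\le\|Q_\nu-Q_\omega\|_1$ for all $\nu,\omega$.
\end{enumerate}
We also use the following fact:
\begin{equation}\label{lip}
Y\mapsto\rho_S(Y)^{it}\,Y\quad\text{is $5$-Lipschitz for }|t|\le2 .
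\end{equation}
Indeed, $\|f(A)-f(B)\|_F\le\mathrm{Lip}(f)\|A-B\|_F$ for Hermitian $A,B$. Apply this to $f(x)=x|x|^{2it}$ and to the Hermitian dilations of the flattenings.

\section{Further results on the spectrum}\label{further}

From here to the end of Section \ref{twomodes}, $X$ is a unit tensor of order four. Its defect is $\delta=I_1+I_2$, where
\[
I_1=I(1:3|2)=I(1:3|4),\qquad I_2=I(2:4|1)=I(2:4|3).
\]
Entropy is not uniformly continuous, so we work with the smoothed defect
\[
\mu=\mu_1+\mu_2,\qquad \mu_j(X)=\min_{\|Y\|=1}\big\{\|X-Y\|^2+I_j(Y)\big\}.
\]
Clearly $\mu\le\delta$, and a rank one $Y$ shows that $\mu_j\le4$. When operators on modes $1$ and $2$ come in pairs, the one on mode $2$ carries a prime.

\subsection{Resolutions}
\begin{defi}
An \emph{$\eps$-resolution} of $X$ is a finite family of operators $k_\omega,k_\omega'$, unit tensors $X_\omega$ and weights $w_\omega\ge0$ with $\sum w_\omega=1$, such that $\sum k_\omega^*k_\omega\le1$, $\sum k_\omega'^*k_\omega'\le1$ and
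\begin{equation}\label{res}
\sum_\omega\|k_\omega X-\sqrt{w_\omega}X_\omega\|^2+\|k_\omega'X-\sqrt{w_\omega}X_\omega\|^2\le\eps .
\end{equation}
\end{defi}
Resolutions can be composed. If each $X_\omega$ has a resolution and the mean error of these is at most $\eps$, then the products of the operators form a $4\eps$-resolution of $X$.

\begin{lemm}\label{hered}
For an $\eps$-resolution, $\sum w_\omega\mu(X_\omega)\le C(\eps+\mu(X))$. The condition $\sum w_\omega=1$ is not needed here.
\end{lemm}
\begin{proof}
Let $Y$ attain $\mu_1(X)$. Write $k_\omega Y=\sqrt{v_\omega}Y_\omega$ with $\|Y_\omega\|=1$, and put $e_\omega=\|k_\omega Y-\sqrt{w_\omega}X_\omega\|$. Then $\sum e_\omega^2\le2\eps+2\mu_1(X)$. Complete $(k_\omega)$ to an instrument, apply it to mode $1$ of $Y$, and record the outcome in a classical register $\Omega$. Data processing and the chain rule give
\[
I_1(Y)\ge I(1\Omega:3|2)\ge I(1:3|2\Omega)\ge\sum v_\omega I_1(Y_\omega).
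\]
If $v_\omega<w_\omega/4$, then $w_\omega\mu_1(X_\omega)\le4w_\omega\le16e_\omega^2$. Otherwise $w_\omega\mu_1(X_\omega)\le4e_\omega^2+4v_\omega I_1(Y_\omega)$. Sum over $\omega$, and treat $\mu_2$ in the same way using $k_\omega'$.
\end{proof}

\subsection{Recovery channels}
Suppose that $\mu(X)\le\eps$, and let $(i,j,k,l)$ list the four modes in either cyclic direction. By (B), applied to a nearby tensor, there is a channel $\Rec_{j\to k}$ from mode $j$ to modes $jk$ such that
\begin{equation}\label{rec}
\Rec_{j\to k}\,\rho_{ij}\approx\rho_{ijk}.
\end{equation}
Let $\Theta_{j,k}=\tr_k\circ\,\Rec_{j\to k}$, which is a channel on mode $j$.

\begin{lemm}\label{glue}
\begin{enumerate}
\item[(i)] $\Theta_{j,k}\,\rho_{lij}\approx\rho_{lij}$.
\item[(ii)] There is a channel $\Lambda$ from mode $i$ to modes $ikl$ with $\Theta_{j,k}(XX^*)\approx\Lambda\rho_{ij}$.
\item[(iii)] If $(x_s')$ are Kraus operators of $\Theta_{2,1}$, there is an instrument $(x_s)$ on mode $1$ with $(x_sX)_s\approx(x_s'X)_s$.
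\end{enumerate}
\end{lemm}
\begin{proof}
By \eqref{rec}, $\Theta_{j,k}\rho_{ij}\approx\rho_{ij}$. Applying $\Rec_{i\to l}$ to both sides gives (i).

The matrix $\Rec_{j\to k}(XX^*)$ acts on the four modes and on a new copy of mode $k$. Its partial trace on $j$ and the new copy is $\Rec_{j\to k}\rho_j\approx\rho_{jk}$. By (A), it is therefore close to $\Gamma(XX^*)$ for a channel $\Gamma$ from $il$ to $ikl$, where mode $k$ of $X$ plays the role of the new copy. Tracing out this copy gives $\Theta_{j,k}(XX^*)\approx\Gamma\rho_{lij}\approx\Gamma\Rec_{i\to l}\rho_{ij}$, which is (ii).

By (i), the tensors $X$ and $\sum_sx_s'X\otimes e_s$ have close Gram matrices on modes $234$, where $(e_s)$ is an orthonormal basis of an auxiliary space. The isometry given by (A) has the form $\sum_sx_s\otimes e_s$, and (iii) follows.
\end{proof}

\subsection{Imaginary powers of the Gram matrices}
For a tensor of the form \eqref{ring}, the weights of a single bond can be read from either of its two modes. The next lemma is an approximate version of this fact. Its first step uses the resolvent method of Petz \cite{Petz}; a related estimate for logarithms appears in \cite{Yang}.

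\begin{lemm}\label{flow}
Let $\mu(X)\le\eps$. There is a set $T\subset[0,1]$ of measure $1-\eps^\star$ such that, for each $t\in T$, there are unitaries $a,a'$ on modes $1,2$ with
\[
aX\approx a'X,\qquad a\rho_{12}a^*\approx\rho_d^{2it}\rho_{12}\,\rho_d^{-2it}\quad(d=1,2).
\]
\end{lemm}
\begin{proof}
Let $Y$ attain $\mu_2(X)$. Mix $\rho_{123}(Y)$ with a small multiple of the identity, and let $\Delta_1\le\Delta_2$ be the two sides of (C). As the perturbation tends to zero, $\langle Y,(\log\Delta_2-\log\Delta_1)Y\rangle$ tends to $I_2(Y)$. The operators
\[
A_u=\Delta_2(e^u+\Delta_2)^{-1}-\Delta_1(e^u+\Delta_1)^{-1}
\]
satisfy $0\le A_u\le1$, by operator monotonicity. Moreover,
\[
\int_{\mathbb R}A_u\,du=\log\Delta_2-\log\Delta_1,\qquad
\int_{\mathbb R}e^{itu}A_u\,du=\frac{\pi}{i\sinh\pi t}\,(\Delta_2^{it}-\Delta_1^{it}).
\]
Since $\|A_uY\|^2\le\langle Y,A_uY\rangle$, Plancherel's theorem gives, in the limit,
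\[
\int_{-1}^1\big\|\rho_1^{-it}\rho_{23}^{it}Y-\rho_{12}^{-it}\rho_3^{it}Y\big\|^2dt\le CI_2(Y),
\]
where the Gram matrices are those of $Y$. Each of the two terms is a composition of two maps \eqref{lip}, because a unitary on some modes does not change the Gram matrix of disjoint modes. Hence the same integral for $X$ is at most $C\eps$. We argue likewise with the modes $(2,3,4)$ and $\mu_1$.

Write $U_S=\rho_S^{it}$, and note that $U_SX=U_{S^c}X$. Put $\xi=U_{12}^*X=U_{34}^*X$ and $\zeta=U_{23}X=U_{41}X$. By Markov's inequality, for all $t\in[0,1]$ outside a set of measure $\eps^\star$,
\begin{equation}\label{mod}
\zeta\approx U_1U_3\,\xi\approx U_2U_4\,\xi .
\end{equation}
Fix such a $t$ and let $Z=U_1U_2\xi$. By \eqref{mod}, $Z=W_{12}X\approx W_{23}X\approx W_{41}X$, where
\[
W_{12}=U_1U_2U_{12}^*,\qquad W_{23}=U_2U_3^*U_{23},\qquad W_{41}=U_1U_4^*U_{41}.
\]
Also $U_2^{-2}Z\approx U_3^*U_4U_{34}^*X$ and $U_1^{-2}Z\approx U_3U_4^*U_{34}^*X$. The unitaries on the right act on modes $34$, so
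\begin{equation}\label{cov}
\rho_{12}(Z)\approx U_d^2\rho_{12}U_d^{-2}\qquad(d=1,2).
\end{equation}

It remains to obtain $Z$ from one mode only. Let $\tau=(\Rec_{1\to4}\otimes\Rec_{2\to3})\rho_{12}$. By \eqref{rec}, its partial traces on $412$ and $123$ are close to $\rho_{412}$ and $\rho_{123}$. Thus $\|(W_{41}-W_{12})\tau^{1/2}\|_F$ and $\|(W_{12}-W_{23})\tau^{1/2}\|_F$ are $\eps^\star$, and $\re\tr(\tau W_{41}^*W_{23})\approx1$. For the contractions $a=\Rec_{1\to4}^*(W_{41})$ and $a'=\Rec_{2\to3}^*(W_{23})$, this says that $\re\langle aX,a'X\rangle\approx1$. By \eqref{rec} again,
\[
\langle W_{41}X,a'X\rangle=\tr(\rho_{412}W_{41}^*a')\approx\langle aX,a'X\rangle .
\]
Therefore $aX\approx a'X\approx Z$. Since $\|(1-|a|)X\|^2\le1-\|aX\|^2$, and likewise for $a'$, we may replace $a,a'$ by their unitary polar factors. Now use \eqref{cov}.
\end{proof}

\section{Operators common to two modes}\label{common}

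\subsection{Error reduction}
For a Hermitian $x$ on mode $1$, let $\sigma=\tr_1(x\rho_{12})$ and
\[
E_2x=2\int_0^\infty e^{-u\rho_2}\sigma e^{-u\rho_2}\,du .
\]
This is Personick's least squares estimator \cite{Personick}. The map $E_2$ is linear and positive, $E_21=\mathsf s_2$, and $f=E_2x$ solves $\rho_2f+f\rho_2=2\sigma$. Hence, for every Hermitian $g$ on mode $2$,
\begin{equation}\label{pyth}
\|(x-g)X\|^2=\|(x-f)X\|^2+\|(f-g)X\|^2 .
\end{equation}
Define $E_1$, from mode $2$ to mode $1$, in the same way. Put
\[
\gamma(X)=\sup_{x=x^*,\ \|x\|\le1}\|(E_2x-E_1E_2x)X\|,\qquad
\per_t(X)=\|\rho_2^{it}\rho_{12}\rho_2^{-it}-\rho_{12}\|_1 .
\]
If $\gamma$ is small, every estimate can be read almost perfectly from both modes. This can fail even on $\Ring$, when a bond has distinct but comparable weights. The quantity $\per_t$ detects this situation.

\begin{lemm}\label{improve}
If $t>0$ and $\mu(X)+t+\per_t(X)/t^2\le\eps$, then $\gamma(X)\le\eps^\star$.
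\end{lemm}
\begin{proof}
Let $f=E_2x$ for a Hermitian contraction $x$. We first show that $f$ almost commutes with $\rho_2^{1/2}$. Work in an eigenbasis of $\rho_2$ on its support, with eigenvalues $\lambda_i$. Put $\vartheta_{ij}=\log(\lambda_i/\lambda_j)$ and $c_{ij}=\frac12(\lambda_i+\lambda_j)|f_{ij}|^2$.

The contraction $y=\rho_2^{-1/2}\sigma\rho_2^{-1/2}$ has entries $\cosh(\vartheta_{ij}/2)f_{ij}$. From $\tr\rho_2y^2\le1$ we get $\sum c_{ij}\vartheta_{ij}^2\le4$. If the subscript $t$ denotes conjugation by $\rho_2^{it}$, then
\[
\sum c_{ij}|e^{it\vartheta_{ij}}-1|^2=\tr(\sigma_t-\sigma)(f_t-f)\le2\per_t(X).
\]
Separating the terms with $|\vartheta_{ij}|\le1/t$ from the others gives
\[
\|[f,\rho_2^{1/2}]\|_F^2\le\sum c_{ij}\min(2,\vartheta_{ij}^2/4)\le2\per_t(X)/t^2+8t^2\le C\eps .
\]
Write $X_{(2)}=\rho_2^{1/2}V$ with $V$ a partial isometry. Right multiplication by $V^*fV$ is a Hermitian contraction $\tilde f$ on modes $134$, and we have shown that $\tilde fX\approx fX$.

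Let $\Theta=\Theta_{2,3}$ and $g=\Theta^*f$. By Kadison's inequality and Lemma \ref{glue}(i),
\[
\|(x-g)X\|^2\le\tr\Theta(\rho_{12})(x-f)^2\approx\|(x-f)X\|^2 .
\]
So $gX\approx fX$ by \eqref{pyth}. Let $\Lambda$ be given by Lemma \ref{glue}(ii), and let $h=\Lambda^*\tilde f$, which acts on mode $1$. Then
\[
\langle hX,fX\rangle\approx\langle\tilde fX,gX\rangle\approx\|fX\|^2,\qquad
\|hX\|^2\le\tr(\Lambda\rho_{12})\tilde f^2\approx\|\tilde fX\|^2\approx\|fX\|^2 .
\]
Hence $hX\approx fX$. Finally, $\|(f-E_1f)X\|\le\|(f-h)X\|$.
\end{proof}

\begin{prop}\label{windows}
If $\mu(X)\le\eps$, then $X$ has an $\eps^\star$-resolution with $\sum w_n(\mu(X_n)+\gamma(X_n))\le\eps^\star$.
\end{prop}
\begin{proof}
Let $\eps_1=\eps^\star$ be a positive bound for the errors in Lemma \ref{flow} and for the measure of $[0,1]\setminus T$. Fix $t\in T$. Cut the unit circle into $N=\lceil\eps_1^{-1/2}\rceil$ equal arcs, rotated at random. Let $p_n,p_n'$ be the corresponding spectral projections of $a,a'$. Two points at distance $r$ are separated with probability at most $Nr$. So, for some rotation,
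\[
\sum_n\|(p_n-p_n')X\|^2\le2N\|(a-a')X\|\le\eps^\star .
\]
Put $\hat X=\sum p_np_n'X$. Then $\hat X\approx X$, and $\sqrt{w_n}X_n=p_np_n'X/\|\hat X\|$ defines an $\eps^\star$-resolution. Lemma \ref{hered} bounds the mean of $\mu(X_n)$.

Let $\Phi(Y)=\rho_2(Y)^{2it}Y$. The matrix $\rho_2(\hat X)$ is the direct sum of the $\rho_2(p_np_n'X)$. Hence $\Phi(p_np_n'X)=p_n\Phi(\hat X)\approx p_n\Phi(X)$ as families, by \eqref{lip}. By Lemma \ref{flow}, and because $a$ is within $C/N$ of a scalar on the range of $p_n$,
\[
\rho_{12}\big(\Phi(p_np_n'X)\big)\approx p_na\rho_{12}a^*p_n\approx p_n\rho_{12}p_n\approx\rho_{12}(p_np_n'X).
\]
Thus $\sum w_n\per_{2t}(X_n)\le\eps_2$, where $\eps_2=\eps^\star$ does not depend on $t$ and may be taken larger than $\eps_1$. Choose $t\in T\cap[\eps_2^{1/4},2\eps_2^{1/4}]$, apply Lemma \ref{improve} to each $X_n$, and average.
\end{proof}

\subsection{Splitting}
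We measure the correlation between the first two modes by
\[
\chi(X)=\|\rho_{12}-\rho_1\otimes\rho_2\|_1 .
\]

\begin{prop}\label{split}
Let $\mu(X)\le\eps$. Then either $\chi(X)\le\eps^\star$, or there are projections $p\le\mathsf s_1$ and $p'$ with
\begin{equation}\label{pair}
\eps^{1/2}\le\|pX\|^2\le\tfrac12,\qquad\|(p-p')X\|\le10^{-3}\|pX\| .
\end{equation}
\end{prop}
\begin{proof}
Assume that there is no such pair.

\emph{Step 1: common operators are scalar.} Let $h,h'$ be Hermitian contractions with $hX\approx h'X$. We claim that $h'X$ is close to a multiple of $X$. Compressing $h$ to the support of $\rho_1$ does not increase $\|(h-h')X\|$, so we work in this support. Let $p_u=\mathbf1(h>u)$, $p_u'=\mathbf1(h'>u)$ and $m_u=\|p_uX\|^2$. Since \eqref{pair} fails for this pair and for its complement,
\[
m_u(1-m_u)\le\eps^{1/2}+10^6\|(p_u-p_u')X\|^2 .
\]
We have $\int_{-1}^1\|(p_u-p_u')X\|^2du\le\|(h-h')X\|$. The variance of $h$ in the vector $X$ is at most $2\int_{-1}^1m_u(1-m_u)\,du$, so it is $\eps^\star$. This proves the claim.

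\emph{Step 2: bounded operators are uncorrelated.} Apply Step 1 to the real and imaginary parts of $a,a'$ in Lemma \ref{flow}. It gives $a\rho_{12}a^*\approx\rho_{12}$ for $t\in T$. The difference set $T-T$ contains $[-\frac12,\frac12]$. By the triangle inequality,
\begin{equation}\label{inv}
\|\rho_d^{it}\rho_{12}\rho_d^{-it}-\rho_{12}\|_1\le(1+|t|)\,\eps^\star\qquad(t\in\mathbb R,\ d=1,2).
\end{equation}
Lemma \ref{improve}, with $t$ the fourth root of this error term $\eps^\star$, gives $\gamma(X)\le\eps^\star$. By Step 1, $(E_2x)X$ is then close to a multiple of $X$ for every Hermitian contraction $x$. Since $\langle xX,x'X\rangle=\re\langle(E_2x)X,x'X\rangle$ for Hermitian $x'$, the bilinear form
\[
u(x,x')=\tr(\rho_{12}-\rho_1\otimes\rho_2)(x\otimes x')
\]
has norm $\eps^\star$.

\emph{Step 3: passage to the nuclear norm.} Take $(x_s)$ and $(x_s')$ from Lemma \ref{glue}(iii). Since $(x_sX)\approx(x_s'X)$, we have $\tau:=\sum x_s\rho_1x_s^*\approx\rho_1$. As in \cite{DR}, put $\Delta=(\tau-\rho_1)_+$ and $G=\rho_1^{1/2}(\rho_1+\Delta)^{-1/2}$. Then $\|G\|\le1$, $G\tau G^*\le\rho_1$, and
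\[
\|(1-G)\tau^{1/2}\|_F^2\le\|(\rho_1+\Delta)^{1/2}-\rho_1^{1/2}\|_F^2\le\tr\Delta .
\]
So the operators $y_s=Gx_s\mathsf s_1$ satisfy
\[
(y_sX)\approx(x_sX),\qquad\sum y_s^*y_s\le1,\qquad\sum y_s\rho_1y_s^*\le\rho_1 .
\]
Let $k$ be the standard Gaussian density and set $\hat y_s=\int k(t)\rho_1^{it}y_s\rho_1^{-it}dt$. By convexity, $\sum\hat y_s^*\hat y_s\le1$. The operators $z_s=\rho_1^{-1/2}y_s\rho_1^{1/2}$ satisfy $\sum z_sz_s^*\le1$. Comparing entries in an eigenbasis gives
\[
\hat y_s=e^{1/8}\int k(t)e^{-it/2}\rho_1^{it}z_s\rho_1^{-it}\,dt .
\]
Hence $\|\hat y\|_{rc}\le e^{1/8}$. Define $y_s'$ and $\hat y_s'$ on mode $2$ in the same way.

The operator $\sum y_s^*\otimes y_s'$ is a contraction whose trace against $\rho_{12}$ is close to $1$. By \eqref{inv}, the same is true of $\sum\hat y_s^*\otimes\hat y_s'$. Applying (D) to $u$, we get
\[
\sum_s\overline{\tr\rho_1y_s}\ \tr\rho_2y_s'\approx1 .
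\]
By the Cauchy--Schwarz inequality, $\sum_s|\langle X,x_s'X\rangle|^2\approx1$. This means that $\Theta_{2,1}(XX^*)\approx XX^*$. By (A), $\Rec_{2\to1}(XX^*)$ is therefore close to the tensor product of $XX^*$ and a matrix on the new copy of mode $1$. Its partial trace on this copy and mode $2$ is $\Rec_{2\to1}\rho_2\approx\rho_{12}$. Thus $\rho_{12}$ is close to a product, and $\chi(X)\le\eps^\star$.
\end{proof}

\section{The finest resolution}\label{finest}

We now construct a resolution whose pieces cannot be split. We select projections greedily, smallest first, and allow them to overlap heavily. A regularized orthogonalization then removes the overlaps.

\subsection{Regularized orthogonalization}
Let $(p_a,p_a')$, $1\le a\le N$, be pairs of projections, and let $\lambda>0$. Put
\[
\Sigma_a=\sum_{b\le a}p_b,\qquad G_a=(\lambda+\Sigma_a)^{-1},\qquad z_a=\sqrt\lambda\,p_aG_a,\qquad e_a=(p_a-p_a')X,
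\]
and define the primed operators likewise. The point of the next lemma is that its constants do not depend on $N$.

\begin{lemm}\label{ridge}
We have $\frac{\lambda}{\lambda+1}(1-\lambda G_N)\le\sum z_a^*z_a\le1$ and
\[
\sum_a\|(z_a-z_a'^*)X\|^2\le\frac{16}{\lambda}\sum_a\|e_a\|^2 .
\]
The same holds with the two modes exchanged.
\end{lemm}
\begin{proof}
The first claim follows by summing $G_{a-1}-G_a=G_a(p_a+p_aG_{a-1}p_a)G_a$. For the second, note that $e_b=(p_b+p_b')e_b$ and $(G_a-G_a')X=-G_aG_a'\sum_{b\le a}e_b$. Hence
\[
p_aG_aX-G_a'p_a'X=G_a'e_a-G_a'p_ay_a-\sum_{b\le a}G_a'p_b'\,p_aG_ae_b,
\qquad y_a=G_a\sum_{b\le a}p_be_b .
\]
Let $e^2=\sum\|e_a\|^2$. We bound the $\ell_2$ norm over $a$ of the three terms. The first has norm at most $e/\lambda$. So has the third, because $\|G_a'\Sigma_a'G_a'\|\le1/\lambda$ and $\sum_aG_ap_aG_a\le1/\lambda$.

For the second term we use the ``be the leader'' argument of online learning \cite{KV}. The tensor $y_a$ minimizes
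\[
J_a(y)=\lambda\|y\|^2+\sum_{b\le a}\|p_b(y-e_b)\|^2 .
\]
Thus $\min J_a\ge\min J_{a-1}+\|p_a(y_a-e_a)\|^2$, and $\sum_a\|p_a(y_a-e_a)\|^2\le J_N(0)\le e^2$. The second term therefore has norm at most $2e/\lambda$.
\end{proof}

\subsection{The greedy covering}
\begin{prop}\label{greedy}
If $\mu(X)+\gamma(X)\le\eps$, then $X$ has an $\eps^\star$-resolution with $\sum w_\omega\chi(X_\omega)\le\eps^\star$.
\end{prop}
\begin{proof}
Put $\eta=\eps^{1/4}$, $\theta=\eps^{1/100}$ and $K=\theta^{-4}$.

\emph{Step 1: selection.} A \emph{cell} is a pair of projections $(p,p')$ with $0\ne p\le\mathsf s_1$ and $\|(p-p')X\|\le\eta\|pX\|$. Its \emph{mass} is $\|pX\|^2$. Once $a-1$ cells have been chosen, call a cell \emph{admissible at time $a$} if
\[
\|K(K+\Sigma_{a-1})^{-1}pX\|\ge\theta\|pX\| .
\]
These cells form a compact set. If it is not empty, let $(p_a,p_a')$ be one of least mass, and denote this mass by $m_a$.

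Let $M$ be the total mass of finitely many initial cells, and use Lemma \ref{ridge} with $\lambda=K$. Since $\|K(G_{a-1}-G_a)\|\le1/K$, admissibility gives $\sqrt K\|z_a^*X\|\ge(\theta-1/K)\sqrt{m_a}$. Comparing $z_a^*X$ with $z_a'X$, we obtain $(\theta-1/K)\sqrt M\le\sqrt K+4\eta\sqrt M$. Hence
\begin{equation}\label{mass}
M\le4\theta^{-6}.
\end{equation}
The masses are bounded below by the least positive eigenvalue of $\rho_1$, so the selection stops after some number $N$ of steps. The cell $(\mathsf s_1,\mathsf s_2)$ is then not admissible, that is, $\|K(K+\Sigma_N)^{-1}X\|<\theta$.

\emph{Step 2: level sets.} From now on, $z_a$ and $z_a'$ are defined with $\lambda=1/\theta$. As $\lambda\le K$, Lemma \ref{ridge} and \eqref{mass} give
\begin{equation}\label{cover}
\sum\|z_aX\|^2\ge1-2\theta,\qquad
\sum\|(z_a-z_a'^*)X\|^2+\|(z_a^*-z_a')X\|^2\le C\eta^2\theta^{-5}\le C\eps^{2/5}.
\end{equation}
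For $0<u<1$, let $q=q_{a,u}=\mathbf1(z_a^*z_a>u)$, and let $v$ be the partial isometry $z_a|z_a|^{-1}q$. Define $q',v'$ likewise, and put
\[
n=\|qX\|^2,\qquad r^2=\|(q-q')X\|^2+\|(v-v'^*)X\|^2,\qquad X_{a,u}=qX/\sqrt n .
\]
When $n=0$, the unit tensor $X_{a,u}$ is arbitrary. We claim that
\begin{equation}\label{round}
\sum_a\int_0^1r^2\,du\le C\eps^{1/5}.
\end{equation}
This is Connes' rounding argument \cite{Connes}. Adjoin a factor $\mathbb C^2$ to modes $1$ and $2$, and let $\Xi$ be the tensor product of $X$ and the $2\times2$ identity matrix. Consider the commuting Hermitian operators
\[
A=\begin{pmatrix}0&z_a\\z_a^*&0\end{pmatrix},\qquad A'=\begin{pmatrix}0&z_a'\\z_a'^*&0\end{pmatrix}.
\]
Then $\|(A-A')\Xi\|^2$ is the $a$-th term of the second sum in \eqref{cover}. Moreover, the sum over $a$ of $\|A\Xi\|^2+\|A'\Xi\|^2$ is at most $C$. The functions $h_u(x)=\operatorname{sign}(x)\mathbf1(x^2>u)$ satisfy
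\[
\int_0^1|h_u(x)-h_u(y)|^2du\le|x-y|(|x|+|y|),
\]
and so do their squares. Now $(v-v'^*)X$ is a component of $(h_u(A)-h_u(A'))\Xi$, and $(q-q')X$ is a component of $(h_u(A)^2-h_u(A')^2)\Xi$. The Cauchy--Schwarz inequality gives \eqref{round}.

Since $v^*v=q$ and $v'^*=v'^*p_a'$, we also have
\begin{equation}\label{compare}
\sqrt n=\|vX\|\le\|p_a'X\|+r\le(1+\eta)\sqrt{m_a}+r .
\end{equation}

All these objects are piecewise constant in $u$, and $\int_0^1q\,du=z_a^*z_a$. For each $a$ and each interval of constancy, of length $\ell$, take the operators $\sqrt\ell\,q$ and $\sqrt\ell\,q'$, the tensor $X_{a,u}$ and the weight $\ell n$. By \eqref{cover} and \eqref{round}, this is an $\eps^\star$-resolution once the weights are normalized. Before normalization, Lemma \ref{hered} gives $\sum_a\int n\,\mu(X_{a,u})\,du\le C\eps^{1/5}$.

Call $(a,u)$ \emph{regular} if
\[
u\ge u_0:=16\theta^7,\qquad n>0,\qquad r^2\le\eps^{1/10}n,\qquad\mu(X_{a,u})\le\eps^{1/10}.
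\]
By \eqref{compare}, the pairs with $u<u_0$ have weight at most $C(u_0M+\eps^{1/5})\le C\theta$. By Markov's inequality, the other irregular pairs have weight at most $C\eps^{1/10}$.

Apply Proposition \ref{split}, with $\eps^{1/10}$ in place of $\eps$, to each regular $X_{a,u}$. Call $(a,u)$ \emph{split} if the second alternative holds. It remains to show that the split pairs have weight $\eps^\star$.

\emph{Step 3: a split pair would give a lighter cell.} Let $(a,u)$ be split, and let $p,p'$ be the projections in \eqref{pair} for $X_{a,u}$. Then $p\le q$. The number $\kappa=\|pX\|$ satisfies $\eps^{1/20}n\le\kappa^2\le n/2$, so $r\le\eps^{1/40}\kappa$. Put $f=E_2p$, $g=E_1f$ and $\beta=\|(f-g)X\|$. By \eqref{pyth},
\[
\|(f-p)X\|\le\|(q'p'q'-p)X\|\le10^{-3}\kappa+2r\le2\cdot10^{-3}\kappa .
\]
We claim that
\begin{equation}\label{claim}
\beta>\eta^2\kappa/100 .
\end{equation}

Suppose not. Let $\tilde p=\mathbf1(g>t)$ and $\tilde p'=\mathbf1(f>t)$, with $t$ uniform in $[\frac13,\frac23]$. Two numbers $x,y\in[0,1]$ are separated by $t$ with probability at most $9|x-y|(x+y)$. Also $\|gX\|\le\|fX\|\le\kappa$. So, for some $t$,
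\[
\|(\tilde p-\tilde p')X\|^2\le18\beta\kappa\le0.18\,\eta^2\kappa^2 .
\]
Since $p$ is a projection commuting with $f$, we have $\|(\tilde p'-p)X\|\le3\|(f-p)X\|$. It follows that $\|(\tilde p-p)X\|\le\kappa/100$ and that $(\tilde p,\tilde p')$ is a cell. Its mass is at most $0.52\,n$, which is less than $m_a$ by \eqref{compare}.

To see that this cell is admissible at time $a$, write $q=z_a^*\,z_a(z_a^*z_a)^{-1}q$. Then
\[
\|\Sigma_a(K+\Sigma_a)^{-1}q\|\le\sqrt{\lambda/u}\ \|\Sigma_a(K+\Sigma_a)^{-1}(\lambda+\Sigma_a)^{-1}\|\le\frac{\sqrt{\lambda/u_0}}K=\frac14 .
\]
As $qpX=pX$, we get $\|K(K+\Sigma_{a-1})^{-1}pX\|\ge(\frac34-\frac1K)\kappa$. Hence $\|K(K+\Sigma_{a-1})^{-1}\tilde pX\|\ge\kappa/2\ge\theta\|\tilde pX\|$. This contradicts the minimality of $m_a$ and proves \eqref{claim}.

\emph{Step 4: counting.} By \eqref{claim}, a split pair has $n\le C\eps^{-21/20}\beta^2$. Fix $u\ge u_0$. The projections $p$ attached to the split pairs $(a,u)$ sum to at most $\sum_aq_{a,u}\le1/u$. Add them with independent random signs and use the definition of $\gamma$. Taking the expectation of the squared norm gives
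\[
\sum_{a:\,(a,u)\text{ split}}\beta^2\le\gamma(X)^2/u_0^2\le\eps^{2-14/100}.
\]
Integrating in $u$, we find that the split pairs have weight at most $C\eps^{4/5}$.
\end{proof}

\begin{coro}\label{fine}
If $\mu(X)\le\eps$, then $X$ has an $\eps^\star$-resolution such that $(k_\omega)$ and $(k_\omega')$ are instruments and $\sum w_\omega(\mu(X_\omega)+\chi(X_\omega))\le\eps^\star$.
\end{coro}
\begin{proof}
Apply Proposition \ref{greedy} to each piece given by Proposition \ref{windows}, compose the resolutions, and use Lemma \ref{hered}. Then add one index, of weight zero, to complete both families to instruments. This increases the left side of \eqref{res} by $\eps^\star$.
\end{proof}

\section{Stability of ring decompositions}\label{stability}

\subsection{The decomposition of two modes}\label{twomodes}
The pieces of the finest resolution no longer have a bond between modes $1$ and $2$. We now sort them into blocks according to their Gram matrices on the other two modes.

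\begin{prop}\label{two}
Let $\mu(X)\le\eps$. After applying isometries $V_d\to\bigoplus_bL_d^b\otimes R_d^b$ for $d=3,4$, we have
\[
\rho_{34}\approx\bigoplus_b\alpha^b\otimes\varphi^b\varphi^{b*}\otimes\beta^b .
\]
Here $\varphi^b\in R_3^b\otimes L_4^b$ is a unit vector, $\alpha^b\ge0$ acts on $L_3^b$, and $\beta^b\ge0$ acts on $R_4^b$.
\end{prop}
\begin{proof}
Take the resolution of Corollary \ref{fine}, and write $\tau_S^\omega=\rho_S(X_\omega)$.

\emph{Step 1: a single piece.} In this step only, the errors are $(\mu(X_\omega)+\chi(X_\omega))^\star$. The recovery channels of $X_\omega$, applied to $\tau_{12}^\omega\approx\tau_1^\omega\otimes\tau_2^\omega$, give
\begin{equation}\label{indep}
\tau_{412}^\omega\approx\tau_{41}^\omega\otimes\tau_2^\omega,\qquad\tau_{123}^\omega\approx\tau_1^\omega\otimes\tau_{23}^\omega .
\end{equation}
By the first relation and (A), there is an isometry $J_3^\omega:V_3\to L_3^\omega\otimes R_3^\omega$ after which $X_\omega$ is close to a tensor having a unit vector of $V_2\otimes L_3^\omega$ as a factor. The second relation gives an isometry $J_4^\omega$ and a factor in $R_4^\omega\otimes V_1$. The projections onto these two factors commute. Applying both, we obtain a unit vector $\varphi^\omega$ and positive semidefinite matrices $\alpha^\omega,\beta^\omega$ of trace one with
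\begin{equation}\label{piece}
(J_3^\omega\otimes J_4^\omega)\,\tau_{34}^\omega\,(J_3^\omega\otimes J_4^\omega)^*\approx\alpha^\omega\otimes\varphi^\omega\varphi^{\omega*}\otimes\beta^\omega .
\end{equation}

\emph{Step 2: a coupling of the pieces.} With $x_s,x_s'$ from Lemma \ref{glue}(iii), put
\[
\Psi_{\omega s\nu}=k_\omega k_\nu'x_s'X,\qquad P(\omega,\nu)=\sum_s\|\Psi_{\omega s\nu}\|^2,\qquad\tau_S^{\omega\nu}=\sum_s\rho_S(\Psi_{\omega s\nu}).
\]
Operators on different modes commute. So, as families,
\begin{align}
\Psi_{\omega s\nu}&\approx\sqrt{w_\omega}\,k_\nu'x_s'X_\omega\approx k_\nu'x_s'k_\omega'X,\label{right}\\
\Psi_{\omega s\nu}&\approx\sqrt{w_\nu}\,k_\omega x_sX_\nu\approx k_\omega x_sk_\nu X.\label{left}
\end{align}
In particular, both marginals of $P$ are close to $w$.

The middle term of \eqref{right} applies an instrument to mode $2$ of $X_\omega$. By \eqref{indep}, $\tau_{24}^\omega$ is close to a product on average over $\omega$. Hence $\tau_4^{\omega\nu}\approx P(\omega,\nu)\tau_4^\omega$. Next, the relation $\Rec_{4\to3}\rho_{14}\approx\rho_{143}$ is preserved by any instrument on mode $1$ of $X$. Using the last term of \eqref{left}, and also \eqref{res}, we get
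\begin{equation}\label{sim}
\Rec_{4\to3}\tau_4^{\omega\nu}\approx\tau_{34}^{\omega\nu},\qquad w_\omega\Rec_{4\to3}\tau_4^\omega\approx w_\omega\tau_{34}^\omega .
\end{equation}
Therefore $\tau_{34}^{\omega\nu}\approx P(\omega,\nu)\tau_{34}^\omega$. The same argument, with \eqref{right} and \eqref{left} exchanged and with $\Rec_{3\to4}$, gives $\tau_{34}^{\omega\nu}\approx P(\omega,\nu)\tau_{34}^\nu$. Thus
\begin{equation}\label{same}
\sum_{\omega,\nu}P(\omega,\nu)\,\|\tau_{34}^\omega-\tau_{34}^\nu\|_1\le\eps^\star .
\end{equation}

\emph{Step 3: the block labels.} We have $P(\omega,\nu)=\tr\Theta_{2,1}(XX^*)(k_\omega^*k_\omega\otimes k_\nu'^*k_\nu')$. Let $\Lambda$ be given by Lemma \ref{glue}(ii) for $\Theta_{2,1}$. The positive operators $M_\omega=\Lambda^*(k_\omega^*k_\omega)$ act on mode $3$ and sum to $1$. They satisfy
\[
P(\omega,\nu)\approx w_\nu Q_\nu(\omega),\qquad Q_\nu(\omega):=\tr\tau_3^\nu M_\omega .
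\]
Also $\|Q_\omega-Q_\nu\|_1\le\|\tau_{34}^\omega-\tau_{34}^\nu\|_1$. Let $\phi$ be the random map given by (E). By \eqref{same} and Corollary \ref{fine}, the three quantities
\[
\sum_{\phi(\omega)\ne\phi(\nu)}w_\nu Q_\nu(\omega),\qquad
\sum_\nu w_\nu\|\tau_{34}^{\phi(\nu)}-\tau_{34}^\nu\|_1,\qquad
\sum_\nu w_\nu(\mu+\chi)(X_{\phi(\nu)})
\]
have expectation $\eps^\star$. Fix $\phi$ for which all three are $\eps^\star$, and put
\[
q_b=\sum_{\phi(\nu)=b}w_\nu,\qquad N_3^b=\sum_{\phi(\omega)=b}M_\omega,\qquad N_4^b=\Rec_{4\to3}^*(N_3^b).
\]
The first two bounds, together with \eqref{res} and \eqref{sim}, give
\[
\rho_{34}\approx\sum_bq_b\tau_{34}^b,\qquad\sum_bq_b\tr\tau_d^bN_d^b\approx1\quad(d=3,4).
\]
Let $W_d$ be the isometry $v\mapsto\bigoplus_bJ_d^b(N_d^b)^{1/2}v$. The second relation shows that the families $\sqrt{q_b}\,W_3W_4X_b$ and $\sqrt{q_b}\,J_3^bJ_4^bX_b$ are close. By the third bound, the errors in \eqref{piece} have mean $\eps^\star$ under $(q_b)$. The result follows, with $q_b$ absorbed into $\alpha^b$.
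\end{proof}

\subsection{Tensors of order at least four}
\begin{proof}[Proof of Theorem \ref{main}]
Fix $\eps>4\delta(X)$. Merge the modes $4,\dots,D$ into one. For the resulting tensor of order four, \eqref{local} gives $I_2=\delta_2$ and $I_1=I(1:3|2)\le I(1:F_1|2)=\delta_1$. So $\mu\le\eps$, and Proposition \ref{two} applies. After rotating the labels, it proves the case $d=1$ of the following statement, with $\eps_1=\eps^\star$.

\smallskip\noindent
$(\mathrm S_d)$ After applying isometries, modes $d$ and $d+1$ are $\bigoplus_bL_d^b\otimes R_d^b$ and $\bigoplus_bL_{d+1}^b\otimes R_{d+1}^b$, and
\[
\bu\Big(\rho_{d,d+1},\ \bigoplus_b\alpha^b\otimes\varphi_d^b\varphi_d^{b*}\otimes\beta^b\Big)\le\eps_d
\]
for some unit vectors $\varphi_d^b\in R_d^b\otimes L_{d+1}^b$ and some $\alpha^b,\beta^b\ge0$ with $\tr\beta^b=1$.
\smallskip

Let $\Pi_d$ be the projection $\bigoplus_b1\otimes\varphi_d^b\varphi_d^{b*}\otimes1$ on these two modes. Then $(\mathrm S_d)$ implies $\|X-\Pi_dX\|\le\eps_d$.

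Assume $(\mathrm S_d)$ for some $d\le D-2$, and let $F=F_{d+1}$. By \eqref{local} and (B), a channel from mode $d$ to the modes $F,d$ maps $\rho_{d,d+1}$ to within $\sqrt\eps$ of $\rho_{F,d,d+1}$, in the metric $\bu$. Hence $\rho_{F,d,d+1}$ is within $\eps_d+\sqrt\eps$ of a matrix $\bigoplus_b\tau^b\otimes\beta^b$, where $\tau^b$ acts on $V_F\otimes V_d\otimes L_{d+1}^b$.

Choose a unit vector $\varphi_{d+1}^b\in R_{d+1}^b\otimes L_{d+2}^b$ with Gram matrix $\beta^b$. Choose a tensor $Y^b$, with an additional mode $R_{d+2}^b$, whose Gram matrix is $\tau^b$. Put $Y=\sum_bY^b\otimes\varphi_{d+1}^b$. By (A), after an isometry on mode $d+2$ we have $\|X-Y\|\le\eps_d+\sqrt\eps$. The tensor $\Pi_dY$ has the form $\sum_b\varphi_d^b\otimes\varphi_{d+1}^b\otimes\tilde Y^b$, with $\tilde Y^b\in V_F\otimes L_d^b\otimes R_{d+2}^b$. Its Gram matrix on modes $d+1,d+2$ is therefore of the required form. So $(\mathrm S_{d+1})$ holds with $\eps_{d+1}=2\eps_d+\sqrt\eps$.

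We obtain commuting projections $\Pi_1,\dots,\Pi_{D-1}$. The tensor $\Pi_1\cdots\Pi_{D-1}X$ has the form $\sum_b\varphi_1^b\otimes\cdots\otimes\varphi_D^b$ for some $\varphi_D^b\in R_D^b\otimes L_1^b$, so it is ring decomposable. Its distance from $X$ is at most $\sum\eps_d\le2^D\eps^\star$. An isometry on a mode amounts to zero padding followed by a unitary change of basis. Apply Lemma \ref{pad}, and let $\eps$ decrease to $4\delta(X)$.
\end{proof}

In particular, membership in $\Ring$ depends only on the spectrum, and this remains true approximately.

\begin{coro}
Let $X$ and $Z\in\Ring$ be unit tensors of order $D\ge4$, and let $n\ge2$ bound their dimensions. Suppose that $\|\sigma^{(S)}(X)-\sigma^{(S)}(Z)\|\le\eps$ whenever $S$ is one mode or two adjacent modes. Then $\dist(X,\Ring)\le C2^D(D\eps\log n)^c$.
\end{coro}
\begin{proof}
On the unit ball of $\mathbb R^m$, $m\ge2$, the gradient of $-\sum s_i^2\log s_i^2$ has norm at most $C\log m$. To see this, treat separately the coordinates with $|s_i|<1/m$. Since $\delta(Z)=0$, it follows that $\delta(X)\le CD\eps\log n$.
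\end{proof}

\subsection{Tensors of order three}
For $D=3$ the defect \eqref{defect} vanishes identically, and one more spectrum is needed. Regard the matrix $\rho_{12}^{1/2}$ as a unit tensor $\hat X$ of order four. Let $1,2$ be its row modes and $\bar1,\bar2$ its column modes. The \emph{Markov gap} of $X$ is
\[
h(X)=H_{1\bar1}(\hat X)+H_3-H_1-H_2 .
\]
In order three, the elements of $\Ring$ are the orthogonal direct sums of weighted matrix multiplication tensors, called sums of triangle states in \cite{Zou}. Theorem 4 of that paper states that they are exactly the zeros of $h$.

\begin{theo}
There are absolute constants $C,c>0$ such that every unit tensor of order three satisfies $\dist(X,\Ring)\le C\,h(X)^c$.
\end{theo}
\begin{proof}
With the cyclic order $(1,2,\bar2,\bar1)$, we have $\delta(\hat X)=2h(X)$. By Theorem \ref{main}, $\hat X$ is within $Ch(X)^c$ of a ring decomposable tensor. Merging the adjacent modes $\bar2$ and $\bar1$ turns this tensor into a ring decomposable tensor of order three, since the bond between them can be absorbed into the orthonormal vectors of \eqref{ring}. The tensors $X$ and $\hat X$ have the same Gram matrix on modes $12$. After zero padding, they therefore differ by a unitary on the third mode. Lemma \ref{pad} concludes the proof.
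\end{proof}

\subsection{Remark on the hypothesis}
For $D=4$, neither term of $\delta=I_1+I_2$ can be dropped. Indeed, for a tensor in $\Ring$, the matrix $\rho_{13}$ is a sum of products of positive semidefinite matrices. The antisymmetric states of \cite{CSW}, purified by a fourth mode, have $I(1:3|2)\to0$, while $\rho_{13}$ stays at a fixed nuclear distance from all such sums.

\section{Conclusion and perspectives}

We have shown that a small entropy defect forces a tensor to be close to an orthogonal sum of weighted matrix multiplication tensors, uniformly in the dimensions. Several questions remain open. Our exponent $c$ is very small, and we do not know whether $c=1/2$ is possible, or whether the factor $2^D$ can be replaced by a polynomial. The selection of lightest cells does not give an efficient algorithm, although the defect itself is easy to compute. Finally, the theorem applies to real tensors but uses complex bases, and it would be useful to describe the real forms of the approximating blocks.

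\end{document}
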